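# Greedy Matching in Diagonal Tensor Gradient Descent Ends at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yarotsky, Golikov and Gusev proved that gradient flow from vanishing initialization learns a diagonal tensor of order $\nu\ge3$ by greedily matching model atoms to target sectors, so that $p$ atoms suffice for $p$ sectors. We determine how far this extends to gradient descent (GD) with a fixed step size $\eta$. The matching limit holds for every $\eta\le\eta_*$, the stability threshold of a single learned sector. For equal amplitudes it fails immediately above $\eta_*$, and no choice of initialization density repairs it. The least width at which GD converges to an exact fit with positive probability jumps from $p$ to $\lceil3p/2\rceil$ for $\nu=3$, which includes complex modular addition, and to $2p$ for $\nu\ge4$. We also find the process that replaces matching. A captured sector oscillates, and its activation clocks keep running at a reduced speed until it recruits a second atom. For $\nu\ge5$, and with noise that may be smaller than any power of the initialization scale, we prove that this process gives the complete limiting trajectory slightly above $\eta_*$.

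## 1 Introduction [Appendix A1]

Most exact descriptions of feature learning concern gradient flow (GF), whereas training uses finite steps, often close to the largest stable size (Cohen et al., 2021). It is therefore useful to know where such a description stops being correct.

We study this question for the model solved by Yarotsky, Golikov and Gusev (2026), cited below as YGG. They fit a diagonal tensor by a canonical polyadic (CP) model and show that, as the initialization vanishes, GF becomes a greedy matching driven by random activation clocks. The matching rests on an exclusivity property: a learned sector has zero residual and attracts no further atoms. They leave discrete-time optimization open.

We show that exclusivity has a sharp step-size threshold. Just above it, the residual of a learned sector oscillates around a small *positive* mean. This mean drives the microscopic atoms as a weakened target would, and one of them is eventually drawn into the occupied sector. The resulting demand for extra atoms is not special to small initialization: Kruskal-type rigidity forces every exact decomposition of small width to be unstable.

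**Relation to prior work.** In multi-pathway linear networks, Kim and Lee (2026) showed that sharing a signal lowers sharpness and that large-step oscillations transfer signal between pathways. That mechanism acts inside each of our sectors. Our results concern the competition among sectors, its timing, and the width it requires.

**Our contributions.**

- **The step-size threshold for greedy matching.** The limit of YGG holds for GD up to and including $\eta_*$, and this range cannot be enlarged (Theorem 1).
- **The trajectory beyond the threshold.** Matching is replaced by a recruitment process with slowed clocks (Theorem 2), which breaks the universal large-system loss curve (Corollary 1).
- **A sharp width barrier.** We bound from below the width GD needs from almost every initialization, and give matching constructions (Theorem 3).

## 2 Setup and sharp sectors [Appendix A2]

**Model and algorithm.** Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $\nu\ge3$. Given an orthonormal basis $(e_i^{(a)})_{i\le p}$ of $\mathbb K^p$ for each mode $a\le\nu$, and amplitudes $\lambda_i>0$, put

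$$E_i=\bigotimes_a e_i^{(a)},\qquad T=\sum_{i=1}^p\lambda_iE_i,\qquad \widehat T(U)=\sum_{k=1}^H\bigotimes_a u_k^{(a)},\qquad L=\tfrac12\|T-\widehat T\|_F^2 .$$

The summands of $T$ are *sectors* and those of $\widehat T$ are *atoms*. Gradients refer to the real Euclidean structure. GD is the iteration

$$U_{n+1}=\Phi(U_n):=U_n-\eta\nabla L(U_n),\qquad U_0=\sigma g, \tag{1}$$

where $g$ has i.i.d. standard Gaussian entries over $\mathbb K$. We let $\sigma\to0$ with $p,H,\eta$ fixed. One unit of *slow time* $\theta$ consists of $N=1/(\eta\sigma^{\nu-2})$ steps. The residual is $R_n=T-\widehat T(U_n)$.

**Activation clocks.** Let $x_{ki}\in\mathbb K^\nu$ have entries $\langle e_i^{(a)},u_k^{(a)}\rangle$, and let $\sigma g_{ki}$ be its initial value. For $z\in\mathbb K^\nu$ write

$$\pi(z)=\prod_az^{(a)},\qquad F_a(z)=\prod_{b\ne a}\overline{z^{(b)}} .$$

Let $z(s;g_{ki})$ solve $\dot z=F(z)$ from $g_{ki}$. We use the following facts from YGG (Appendices A2 and A3.4).

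- The blow-up times $\tau_{ki}$ are i.i.d., atomless, and almost surely positive and finite.
- The differences $|z^{(a)}|^2-|z^{(b)}|^2$ are conserved.
- The phase $\arg\pi(z)$ tends to $0$ at blow-up.

**Sharp sectors.** Define

$$\mu_i=\eta\nu\lambda_i^{2-2/\nu},\qquad \eta_*=\frac{2}{\nu\max_i\lambda_i^{2-2/\nu}} .$$

Sector $i$ is *sharp* if $\mu_i>2$. Thus no sector is sharp exactly when $\eta\le\eta_*$.

An atom supported on sector $i$ is *balanced* if $x_{ki}^{(a)}=\lambda_i^{1/\nu}\omega_{ka}\zeta_k$, with $\zeta_k\in\mathbb K$, $|\omega_{ka}|=1$ and $\prod_a\omega_{ka}=1$. On such atoms GD keeps the $\omega_{ka}$ fixed and acts, with $\mu=\mu_i$, by

$$\zeta_k\mapsto\zeta_k+\frac\mu\nu\,\varrho\,\bar\zeta_k^{\,\nu-1},\qquad \varrho=1-\sum_k\zeta_k^\nu . \tag{2}$$

Let $f$ denote this map for a single atom.

**Proposition 1 (One atom in one sector).** *There is $\epsilon_\nu\in(0,0.1)$ such that the following hold.*

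*(a) If $\mu\le2$, the fixed point $1$ of $f$ is asymptotically stable in $\mathbb K$ and attracts $(0,1]$.*

*(b) If $\mu=2+\epsilon$ with $0<\epsilon<\epsilon_\nu$, then $f$ has an attracting two-cycle $\zeta_\pm$ near $1$. Its residuals $\varrho_\pm=1-\zeta_\pm^\nu$ satisfy*

$$\beta:=\tfrac12(\varrho_++\varrho_-)\in(0,\tfrac12),\qquad \gamma:=\tfrac12(|\varrho_+|^2+|\varrho_-|^2)\in(0,\tfrac12).$$

*As $\epsilon\downarrow0$, we have $\beta\sim\frac{3\nu\epsilon}{4(5\nu-4)}$ over $\mathbb R$ and $\beta\sim\frac{3\nu\epsilon}{4(\nu-2)}$ over $\mathbb C$.*

We write $\beta_i,\gamma_i$ for the values at $\mu_i$, and take $\epsilon_\nu$ small enough for Lemma 1 in Appendix A2 to hold as well.

## 3 From greedy matching to greedy recruitment [Appendix A3]

**The threshold.** Greedy matching scans the pairs $(k,i)$ in increasing order of $\tau_{ki}/\lambda_i$, and accepts those whose atom and sector are both unused. Let $\mathcal S(\theta)$ be the set of sectors accepted by time $\theta$. YGG prove the GF analogue of (3) below.

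**Theorem 1 (Step-size threshold).**

*(a) Let $\eta\le\eta_*$. For almost every $g$ and every compact $K\subset[0,\infty)$ containing no acceptance time,*

$$\sup_{\theta\in K}\Big\|R_{\lfloor N\theta\rfloor}-\sum_{i\notin\mathcal S(\theta)}\lambda_iE_i\Big\|_F\longrightarrow0\qquad(\sigma\to0). \tag{3}$$

*(b) Let the amplitudes be equal and $\eta_*<\eta<(1+\epsilon_\nu/2)\eta_*$. For almost every $g$, (3) fails for some such $K$.*

**The recruitment process.** Give sharp sectors capacity two and all other sectors capacity one. Each sector has its own time $c_i(\theta)$, with $c_i(0)=0$ and speed

$$v_i(\theta)=\begin{cases}\lambda_i&\text{if sector $i$ is empty},\\ \beta_i\lambda_i&\text{if it is oscillating (sharp, with one atom)},\\ 0&\text{if it is full}.\end{cases}$$

When $c_i$ reaches $\tau_{ki}$, sector $i$ accepts atom $k$, provided that $k$ is still *free*, meaning not yet accepted anywhere. Without sharp sectors this is greedy matching.

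To keep the trajectory from stalling at unstable periodic orbits, we add very small noise:

$$U_{n+1}=\Phi(U_n)+\Xi_n . \tag{4}$$

The $\Xi_n$ are independent and uniform in the ball of radius $\varsigma$, where $e^{-\sigma^{-1/4}}\le\varsigma\le\sigma^{2\nu}$.

**Theorem 2 (Greedy recruitment limit).** *Let $\nu\ge5$ and $\max_i\mu_i<2+\epsilon_\nu$. For almost every $g$, and every compact $K\subset[0,\infty)$ containing no acceptance time of the recruitment process, the iteration (4) satisfies*

$$\tfrac12(R_n+R_{n+1})\to\sum_iv_i(\theta)E_i,\qquad L(U_n)+L(U_{n+1})\to\sum_{i\ \mathrm{empty}}\lambda_i^2+\sum_{i\ \mathrm{oscillating}}\gamma_i\lambda_i^2 .$$

*Here $n=\lfloor N\theta\rfloor$, and convergence is in probability, uniformly in $\theta\in K$. Free atoms tend to zero, as do the components of accepted atoms outside their sectors.*

*For $\nu\in\{3,4\}$ the same holds when $K\subset[0,\theta_\dagger+c)$, where $\theta_\dagger\le\infty$ is the first time a sector accepts a second atom and $c=c(g)>0$.*

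For $\nu\ge5$, the limiting loss therefore reaches zero if and only if $H$ is at least $p$ plus the number of sharp sectors.

**Proof idea.** Microscopic atoms move slowly and see only the two-step mean of the residual, which gives the speeds $v_i$. A recruited atom grows until its sector is strictly stable. Two atoms sharing a sector have off-sector directions with no linear restoring force. Along these directions the model pays a quartic cost, while the target offers a gain of order $\nu$. For $\nu\ge5$ the cost dominates, and the pair stays in place.

**Corollary 1 (Large systems).** *Let all amplitudes equal $\lambda$, fix $\mu$, and let $H/p\to\alpha\in(0,\infty)$.*

*(a) Let $\mu\le2$, and parametrize GD by $s=p\,\mathbb P(\tau_{11}\le\lambda n/N)$. As $\sigma\to0$ and then $p\to\infty$, the normalized loss $2L/(p\lambda^2)$ converges in probability, locally uniformly in $s$, to the Random Edge curve of YGG. This curve solves $\ell'=-\ell(\alpha-1+\ell)$, $\ell(0)=1$, and tends to zero for all $\alpha\ge1$.*

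*(b) Let $2<\mu<2+\epsilon_\nu$ and $\nu\ge5$. The limiting two-step mean of the normalized loss of (4) is at least $\gamma(2-H/p)$ on every plateau.*

## 4 The width barrier [Appendix A4]

We now drop the noise and all assumptions on initialization. Let $H_{\min}$ be the least $H$ for which the iterates of $\Phi$ converge to a zero of $L$ from a set of initial points of positive Lebesgue measure.

**Theorem 3 (Width barrier).** *For every $\eta>0$,*

$$H_{\min}\ \ge\ \sum_{i=1}^p\min\Big\{\big\lceil(\mu_i/2)^{\nu/(\nu-2)}\big\rceil,\ \frac\nu2\Big\}.$$

*For equal amplitudes the bound is attained, after rounding up, in the following ranges.*

- *If $d$ is an integer with $1\le d\le\nu/2$ and $(d-1)^{1-2/\nu}<\eta/\eta_*<d^{1-2/\nu}$, then $H_{\min}=dp$.*
- *If $\nu=3$ and $1<\eta/\eta_*\le1.01$, then $H_{\min}=\lceil3p/2\rceil$.*

**Proof idea.** An exact decomposition splits into blocks of atoms and sectors. A block with one sector needs enough atoms to dilute that sector's sharpness. A block that mixes sectors needs at least $\nu/2$ atoms per sector, by a theorem of Lovitz and Petrov (2023).

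**Complex modular addition.** In Fourier bases, the addition table of $\mathbb Z_p$ is diagonal with $\nu=3$ and $\lambda_i=\sqrt p$. Hence $\eta_*=\frac23p^{-2/3}$. Up to this step size, $p$ multiplicative units learn the table by greedy matching. At every larger step size, GD with fewer than $3p/2$ units almost surely fails to converge to an exact solution, whatever the initialization density. Adding four or more residues gives a diagonal tensor with $\nu\ge5$, to which Theorem 2 applies in full.

## 5 Discussion

**Results and significance.** The step size is invisible in the limit until it reaches $\eta_*$, where the required width changes by a constant factor. For $\nu\ge5$, the width that recruitment uses equals the lower bound of Theorem 3. Small initialization thus finds a stable decomposition of the least possible width.

**Limitations and open directions.** Theorems 1(b) and 2 cover an unquantified interval above $\eta_*$. Theorem 2 uses noise, although only to leave unstable orbits; Theorems 1 and 3 concern unmodified GD. Theorem 3 does not address trajectories whose loss vanishes while the iterates fail to converge. For $\nu\le4$, a recruited atom may enter further sectors, and we do not follow these events. For $\nu=3$ and $\eta$ slightly above $\eta_*$, we conjecture that small initialization reaches an exact fit at width $\lceil3p/2\rceil$.

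---

Appendix A$j$ supports Section $j$. In the proofs, a prime denotes the next iterate and $\Delta$ a one-step increment. The positive constants $c,C$ may change from line to line.

## A1 Introduction: context and related work

**Prior work.** The clocks, and the division of the proof into plateaus, entrance, growth and locking, come from YGG. Ren et al. (2025) prove a related greedy selection rule for online SGD with polynomially small step sizes.

Period-two orbits in factorization problems, and the decay of imbalance along them, were studied by Chen and Bruna (2023) and Ghosh et al. (2025). Over $\mathbb R$, system (2) is the single-mode multi-pathway system of Kim and Lee (2026). Lemma 1 uses the self-stabilization idea of Damian et al. (2023), in a form close to the normal form of MacDonald et al. (2025).

Lemma 2 is the usual cone argument, used for noisy escape by Jin et al. (2017). Avoidance of unstable minima is standard (Ahn et al., 2022). The block count in Appendix A4 follows the treatment of non-rank decompositions by Lovitz and Petrov (2023).

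**Our contribution and differences.** We connect the oscillating regime to the singular small-initialization limit. This requires following a second atom from microscopic size, allowing complex residuals, and controlling shared sectors for order $N$ steps while other sectors oscillate. We know of no earlier determination of the resulting event process, or of the width needed for a stable exact CP decomposition.

## A2 Setup and sharp sectors: dynamics inside a sector

### A2.1 One atom

We prove Proposition 1 together with three further facts. The last two concern $0<\epsilon<\epsilon_\nu$.

- **(P1)** If $\mu\le2.1$, orbits starting in $(0,1]$ stay in $(0,A]$, where $A=1+\frac1{4\nu}$ and $A^\nu<1.3$.
- **(P2)** There are a closed disc $\mathcal D$ and a closed annulus $\mathcal A\subset\mathcal D$, both centered at $1$, which $f^2$ maps into their respective interiors. Every orbit from $(0,1]$ enters $\mathcal D$. It enters $\mathcal A$ unless it hits $1$.
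- **(P3)** In $\mathcal D$, the map $f^2$ has finitely many fixed points and a continuous Lyapunov function that strictly decreases away from them. The points $\zeta_\pm$ are linearly attracting. Every other fixed point has a multiplier of modulus greater than one.

**Step 1: an invariant interval.** Let $x\in(0,1]$ and $t=x^\nu$. Concavity gives $x\le1-(1-t)/\nu$ and $x^{\nu-1}\le t^{2/3}\le(1+2t)/3$. Hence

$$\nu(f(x)-1)\le(1-t)(1.4t-0.3)<\tfrac14 .$$

Also $f(x)>x$ on $(0,1)$. On $[1,A]$ we have $x\ge f(x)\ge x(1-0.7\cdot0.3\cdot1.3)>\frac12$. This proves (P1), and shows that $[\frac12,A]$ is invariant and absorbs every orbit from $(0,1]$.

**Step 2: convergence for $\mu\le2$.** A two-cycle $0<x<y$ satisfies

$$\tfrac\nu\mu(y-x)=(1-x^\nu)x^{\nu-1}=(y^\nu-1)y^{\nu-1}.$$

Put $m=\frac12(x^{\nu-1}+y^{\nu-1})$. The second equality and strict convexity give $m=\frac12(x^{2\nu-1}+y^{2\nu-1})>m^{(2\nu-1)/(\nu-1)}$, so $m<1$. By convexity again,

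$$m\ge\frac{y^\nu-x^\nu}{\nu(y-x)}=\frac{x^{1-\nu}+y^{1-\nu}}{\mu}\ge\frac2{\mu m}.$$

Thus $\mu>2$. Coppel's theorem (1955) states that if a continuous self-map of a compact interval has no two-cycle, then every orbit converges. So for $\mu\le2$, all orbits in $[\frac12,A]$ converge to $1$. For $\mu<2$, local stability follows from the multiplier $1-\mu$.

**Step 3: the second iterate.** At $\mu=2$ we have $f(1+x)-1=-x+P_2+P_3+O(|x|^4)$, where

$$P_2=-(\nu-1)(x^2+2|x|^2),\qquad P_3=-(\nu-1)\big[\tfrac{\nu-2}3x^3+(\nu-1)x^2\bar x+(\nu-2)x\bar x^2\big].$$

The second iterate has no quadratic term. Its cubic term is

$$-2P_3-DP_2[P_2]=-\big(\tfrac{c_1}3x^3+c_0x^2\bar x+c_1x\bar x^2\big),$$

with $c_0=8(\nu-1)^2$ and $c_1=2(\nu-1)(2\nu-1)$. For $x=s+\mathrm it$ this equals $-\nabla Q$, where

$$Q=\tfrac{c_+}4s^4+\tfrac{c_0}2s^2t^2+\tfrac{c_-}4t^4,\qquad c_+=\tfrac83(\nu-1)(5\nu-4),\qquad c_-=\tfrac83(\nu-1)(\nu-2).$$

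Note that $0<c_-<c_0<c_+$. For $\mu=2+\epsilon$ with $\epsilon\ge0$, we obtain

$$f^2(1+x)-1=(1+2\epsilon)x-\nabla Q(x)+O(\epsilon^2|x|+\epsilon|x|^2+|x|^4). \tag{5}$$

Since $\operatorname{Re}(\bar x\nabla Q)=4Q\asymp|x|^4$, there is $x_0>0$ such that

$$1+\epsilon-C|x|^2\le\frac{|f^2(1+x)-1|}{|x|}\le1+3\epsilon-c|x|^2\qquad(0<|x|\le x_0,\ \epsilon\le x_0). \tag{6}$$

Taking $\epsilon=0$ completes part (a).

By Step 2 at $\mu=2$, continuity and compactness, every orbit in $[\frac12,A]$ enters $\{|x|<x_0\}$ when $\epsilon$ is small. Then (6) gives (P2), with $\mathcal D=\{|x|\le C'\sqrt\epsilon\}$ and $\mathcal A=\{c'\sqrt\epsilon\le|x|\le C'\sqrt\epsilon\}$ for large $C'$ and small $c'$.

**Step 4: the phase portrait.** In the variable $X=x/\sqrt\epsilon$, the polynomial map (5) reads $X\mapsto X-\epsilon Z_\epsilon(X)$. Here $Z_\epsilon\to\nabla\mathcal V$ in $C^1$ on $\{|X|\le C'\}$, with $\mathcal V=Q-|X|^2$.

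The critical points of $\mathcal V$ are nondegenerate. Over $\mathbb C$ they are the local maximum $0$, the saddles $\pm\sqrt{2/c_+}$, and the minima $\pm\mathrm i\sqrt{2/c_-}$. Over $\mathbb R$ they are the local maximum $0$ and the minima $\pm\sqrt{2/c_+}$. So $Z_\epsilon$ has one zero near each critical point and no others, with the stability claimed in (P3). Let $\zeta_\pm$ correspond to the minima.

Compose $\mathcal V$ with a diffeomorphism, $C^2$-close to the identity, that takes these zeros to the critical points. Call the result $\mathcal V_\epsilon$. The difference $Z_\epsilon-\nabla\mathcal V_\epsilon$ is $C^1$-small and vanishes at the zeros, so it is $o(1)|Z_\epsilon|$. Hence $f^2$ lowers $\mathcal V_\epsilon$ by at least $\frac\epsilon2|Z_\epsilon|^2$. This proves (P3).

The map $f$ takes fixed points of $f^2$ to fixed points of $f^2$ and is close to $X\mapsto-X$, so it exchanges $\zeta_\pm$. Over $\mathbb C$, conjugation commutes with $f$ and also exchanges them, so $\beta$ is real.

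Finally, substituting $\varrho=1-(1+x)^\nu$ into the expansion of $f$ gives

$$\varrho'=(1-\mu)\varrho+\big(2-\tfrac2\nu+o(1)\big)|\varrho|^2\qquad(\epsilon,\varrho\to0). \tag{7}$$

Averaging over the cycle yields $\beta\sim(1-\frac1\nu)\gamma$. Moreover $\gamma\sim2\nu^2\epsilon/c_+$ over $\mathbb R$ and $\gamma\sim2\nu^2\epsilon/c_-$ over $\mathbb C$. This proves part (b). ∎

### A2.2 Two atoms

**Lemma 1 (Recruitment stabilizes a sector).** *If $\epsilon_\nu$ is small enough, then for each $\mu\in(2,2+\epsilon_\nu)$ there is $\delta_0>0$ with the following property. Start (2) from two atoms $(\zeta,\chi)$ with*

$$\operatorname{dist}(\zeta,\{\zeta_\pm\})\le\delta_0,\qquad0<|\chi|\le\delta_0,\qquad|\arg\chi^\nu|\le\tfrac12 .$$

*Then $|\zeta|^\nu+|\chi|^\nu\le1.3$ and $|\varrho|\le1$ at all times, and the orbit converges to a point with*

$$\varrho=0,\qquad\zeta\chi\ne0,\qquad\mu\big(|\zeta|^{2\nu-2}+|\chi|^{2\nu-2}\big)<2 . \tag{8}$$

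*Proof.* Use $(\varrho,\chi)$ as coordinates, and let $o(1)$ refer to $(\epsilon,\varrho,\chi)\to0$. Put $S(\chi)=|1-\chi^\nu|^{2-2/\nu}+|\chi|^{2\nu-2}$. The map $\varrho\mapsto\varrho'$ and its $\varrho$-derivatives differ by $O(|\chi|^\nu)$ from their values at $\chi=0$. Hence, by (7),

$$\varrho'=(1-\mu S(\chi))\varrho+\big(2-\tfrac2\nu+o(1)\big)|\varrho|^2 .$$

In particular, $\varrho$ never vanishes.

**Step 1: the second atom grows.** Let $w=\chi+\varrho\bar\chi^{\nu-1}/(\nu S(\chi))$, so that $w=\chi(1+o(1))$. The terms of $\Delta w$ that are linear in $\varrho$ cancel, leaving

$$\Delta w=\Big(\frac{2(\nu-1)}{\nu^2}+o(1)\Big)|\varrho|^2\,\bar w^{\nu-1}. \tag{9}$$

The field $\bar w^{\nu-1}$ points strictly into the wedge $|\arg w^\nu|\le1$ along its sides, so the wedge is invariant. Inside it,

$$\Delta|w|\asymp|\varrho|^2|w|^{\nu-1},\qquad-\Delta S(w)\asymp|\varrho|^2|w|^{2\nu-2}. \tag{10}$$

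**Step 2: confinement.** Let $G(\varrho)$ be the two-step map at $\epsilon=0$, $\chi=0$. By (5), $|G(\varrho)|\le|\varrho|(1-c|\varrho|^2)$. In general,

$$\varrho''=(1-\mu S(\chi))^2G(\varrho)+O\big((\epsilon+|\chi|^\nu)|\varrho|^2\big).$$

Since $S(\chi)\le1-c|\chi|^\nu$ in the wedge,

$$|\varrho''|\le|\varrho|\big(1+3\epsilon-c|\varrho|^2-c|w|^\nu\big).$$

Fix $w_0>0$, independent of $\epsilon$, such that all these estimates hold for $\epsilon,|\varrho|,|w|\le2w_0$. While $|w|\le w_0$, the last inequality keeps $|\varrho|\le C\sqrt\epsilon$. If $\epsilon\ll w_0^\nu$, it also makes $\varrho$ decay geometrically once $|w|\ge w_0/2$. From then on $\sum|\varrho|^2=O(\epsilon/w_0^\nu)$, so by (10) $|w|$ never reaches $w_0$.

Now $|w|$ is increasing and bounded. By (10), $\sum|\varrho_n|^2<\infty$. Thus $\varrho\to0$, and by (9) $w$ converges to a nonzero limit.

**Step 3: strict stability.** Put $y=\mu S(w)-2$. By (10), $y_n$ decreases to a limit $y_\infty$, and $y_n-y_\infty\ge c\sum_{j\ge n}|\varrho_j|^2$.

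In the coordinates $(\varrho,w)$ we have $\Delta w=O(|\varrho|^2)$ and $\varrho'=-(1+y)\varrho+Q_w(\varrho)+O(|\varrho|^3)$, with $Q_w$ quadratic. Therefore

$$|\varrho''|=|\varrho|\big((1+y)^2+O(|y||\varrho|+|\varrho|^2)\big).$$

If $y_\infty>0$, this factor eventually exceeds one. If $y_\infty=0$, then $|\varrho_{n+1}/\varrho_n|\to1$, so $|\varrho_n|^2=o(y_n)$ and the factor again eventually exceeds one. Both cases contradict $\varrho\to0$. Hence $y_\infty<0$. ∎

## A3 From greedy matching to greedy recruitment: proofs

### A3.1 Reduction to a deterministic statement

**Lemma 2 (Few orbits linger near an unstable point).** *Let $\Psi$ be a $C^1$ map with $\Psi(P)=P$, and let $D\Psi(P)$ have spectral radius greater than one. There are an open ball $\mathcal B\ni P$ and $c,C>0$ with the following property. If $\|D\Psi_j-D\Psi\|\le c$ on $\mathcal B$ for all $j$, then the set of $U$ with $U,\Psi_1U,\dots,\Psi_J\cdots\Psi_1U\in\mathcal B$ has volume at most $Ce^{-cJ}$.*

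*Proof.* Split the space into the spectral subspaces $X_+$ and $X_-$ of $D\Psi(P)$ for moduli $>1$ and $\le1$. In suitable norms, and for some $\kappa>0$, the derivative expands $X_+$ by at least $1+4\kappa$ and $X_-$ by at most $1+\kappa$.

Let $\mathcal B$ and $c$ be small, and let $v$ be the difference of two orbits in $\mathcal B$. If $|v_+|\ge|v_-|$, this inequality persists and $|v_+|$ grows by a factor of at least $1+2\kappa$ per step. So every slice of the set parallel to $X_+$ has diameter $O((1+2\kappa)^{-J})$. Apply Fubini's theorem. ∎

Cover the linearly unstable fixed points of $\Phi^2$ by countably many such balls, and let $J=\lceil\sigma^{-1/2}\rceil$. Under (4), each $U_n$ with $n\ge1$ has density $O(\varsigma^{-C})$ and is independent of later noise. For each ball $\mathcal B$, Lemma 2 gives

$$\mathbb P\big(U_n,U_{n+2},\dots,U_{n+2J}\in\mathcal B\text{ for some }1\le n\le\sigma^{-\nu}\big)\le C\sigma^{-\nu}\varsigma^{-C}e^{-cJ}\to0 .$$

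By Borel–Cantelli, every sequence $\sigma\to0$ has a subsequence along which, almost surely, each of these events eventually fails. We call this property *no stalling*.

Sector time $c_i$ can reach $\tau_{ki}$ only at slow time $\tau_{ki}/\lambda_i$, or at $\tau_{ji}/\lambda_i+(\tau_{ki}-\tau_{ji})/(\beta_i\lambda_i)$ for some $j\ne k$. These are distinct linear forms in independent atomless variables, so almost surely there are no ties. Fix such a $g$. Let $\theta_1<\dots<\theta_M$ be the acceptance times, with $\theta_0=0$ and $\theta_{M+1}=\infty$.

We now work along a sequence $\sigma\to0$ with deterministic perturbations $\|\Xi_n\|\le\sigma^{2\nu}$. No stalling is assumed only when a sharp sector exists. It suffices to prove convergence along some subsequence, so we pass to subsequences freely.

### A3.2 One-step estimates

Let the *group* $G_i$ consist of the atoms assigned to sector $i$. For $k\in G_i$, define the main and off-sector components

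$$q_k=x_{ki},\qquad h_k^{(a)}=u_k^{(a)}-q_k^{(a)}e_i^{(a)} .$$

For a free atom put $h_k=u_k$. Let $r_i=\lambda_i-\sum_{k\in G_i}\pi(q_k)$, and let $\iota(z)=\max_{a,b}\big||z^{(a)}|^2-|z^{(b)}|^2\big|$ be the *imbalance*.

We work under the bounds

$$\|h_k^{(a)}\|\le B\sigma,\qquad\iota(q_k)\le\sigma^{1/2},\qquad\sum_{k\in G_i}|\pi(q_k)|\le\tfrac43\lambda_i,\qquad|r_i|\le\tfrac43\lambda_i. \tag{B}$$

They are justified by continuation: assuming them up to a given step, we recover them with slack at the next. Constants may depend on $B$.

Inner products are linear in the second argument. With $\Gamma^{(a)}_{kj}=\prod_{b\ne a}\langle u_k^{(b)},u_j^{(b)}\rangle$, the update is

$$\Delta u_k^{(a)}=\eta\sum_i\lambda_iF_a(x_{ki})e_i^{(a)}-\eta\sum_j\Gamma^{(a)}_{kj}u_j^{(a)}+O(\sigma^{2\nu}). \tag{11}$$

Under (B), the residual is $\sum_ir_iE_i+O(\sigma)$. Hence, for all $k$ and $i$,

$$\Delta x_{ki}=\eta r_iF(x_{ki})+O(\sigma\|u_k\|^{\nu-1}+\sigma^{2\nu}). \tag{12}$$

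For each group, with sums over $k\in G_i$, define

$$\rho_{ia}^2=\sum_k\|h_k^{(a)}\|^2,\qquad M_{ia}=\sum_k\overline{F_a(q_k)}\,h_k^{(a)},\qquad D_i=\sum_a\Big\|\sum_kh_k^{(a)}\otimes\bigotimes_{b\ne a}u_k^{(b)}\Big\|^2,$$

$$V_i=\sum_a\rho_{ia}^2,\qquad W_i=\sum_a\rho_{ia}\|M_{ia}\|,\qquad Y_i=\sum_{a<b}\rho_{ia}^2\rho_{ib}^2 .$$

Thus $V_i$ is the off-sector mass. We show that $D_i$ is its dissipation, and that $W_i+Y_i$ bounds its effect on the main components.

**Main components.** Project (11) onto $e_i^{(a)}$. Atoms outside $G_i$ contribute $O(\sigma^\nu)$. Inside $G_i$, expand

$$\langle u_k^{(b)},u_j^{(b)}\rangle=\bar q_k^{(b)}q_j^{(b)}+\langle h_k^{(b)},h_j^{(b)}\rangle .$$

The terms with one off-sector inner product sum to bounded multiples of $\langle h_k^{(b)},M_{ib}\rangle$. Those with two or more are $O(Y_i)$. Therefore

$$\Delta q_k=\eta r_iF(q_k)+O(\mathcal E_i),\qquad\mathcal E_i:=W_i+Y_i+\sigma^\nu=O(\sigma^2). \tag{13}$$

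**Imbalance.** The exact step $q\mapsto q+\eta rF(q)$ multiplies $|q^{(a)}|^2-|q^{(b)}|^2$ by

$$1-\eta^2|r|^2\prod_{c\ne a,b}|q^{(c)}|^2 . \tag{14}$$

Under (B), $\eta|r|\prod_{c\ne a,b}|q^{(c)}|\le0.7(4/3)^2+o(1)<\sqrt2$. So the imbalance can increase only through error terms.

**Off-sector components.** For $k\in G_i$ and $j\in G_l$ with $l\ne i$, we have $|\langle u_k^{(b)},u_j^{(b)}\rangle|\le C(\rho_{ib}+\rho_{lb})$. Projecting (11) off the sector gives

$$\Delta h_k^{(a)}=-\eta\sum_{j\in G_i}\Gamma^{(a)}_{kj}h_j^{(a)}+O(\phi_{ia}),\qquad\phi_{ia}=\sigma^\nu+\sum_l\prod_{b\ne a}(\rho_{ib}+\rho_{lb})=O(\sigma^{\nu-1}). \tag{15}$$

The $G_i$-block of $\eta\Gamma^{(a)}$ is positive semidefinite, with trace at most $0.7(4/3)^2+o(1)<\frac32$. Since $(1-t)^2\le1-t/2$ on $[0,\frac32]$,

$$\Delta\rho_{ia}\le O(\sigma^{\nu-1}),\qquad\Delta V_i\le-\tfrac\eta2D_i+O\Big(\sum_a\rho_{ia}\phi_{ia}+\sigma^{2\nu-2}\Big). \tag{16}$$

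Summing over $O(N)$ steps gives

$$\sum_nD_i=O(\sigma^2). \tag{17}$$

### A3.3 Locking

A *resting state* of a group is a balanced state of one of three types:

- one atom at $\zeta=1$ in a non-sharp sector;
- one atom at $\zeta_\pm$ in a sharp sector;
- two atoms at a limit point of Lemma 1.

**Lemma 3 (Locking).** *Suppose that (B) holds during $O(N)$ steps in which $G_i$ is unchanged. Suppose that the initial main components of $G_i$ converge to a resting state and have imbalance $O(\sigma)$. Then each $\pi(q_k)$ stays within $o(1)$ of its value along the resting orbit, and the imbalance grows by at most $O(\sigma^2)$. Moreover $Y_i\le CD_i$ throughout.*

*Proof.* We drop the index $i$ and argue up to the first exit from a small neighborhood of the resting orbit. For a single atom the neighborhood is taken modulo the phases $\omega_{ka}$.

**One atom.** Here $D\ge cV$, so $W+Y\le CD$. By (17), the errors in (13) sum to $O(\sigma^2)$, which bounds the growth of the imbalance. Hence $\zeta=(\pi(q)/\lambda)^{1/\nu}$ obeys $\zeta'=f(\zeta)+O(\sigma)$. The resting orbit is asymptotically stable, so it has arbitrarily small trapping neighborhoods. The claim follows.

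**Two atoms.** Put $\pi_k=\pi(q_k)$, $y_k^{(a)}=h_k^{(a)}/q_k^{(a)}$ and $d_a=y_1^{(a)}-y_2^{(a)}$. Both

$$M_a=\sum_k\pi_ky_k^{(a)}\qquad\text{and}\qquad M_{a,b}:=\sum_k\pi_ky_k^{(a)}\otimes y_k^{(b)}\quad(a\ne b)$$

are projections of the $a$th tensor in the definition of $D$. Their norms are thus at most $\sqrt D$. We have

$$\pi_1\pi_2\,d_a\otimes d_b=(\pi_1+\pi_2)M_{a,b}-M_a\otimes M_b,\qquad\rho_a\le C(\|M_a\|+\|d_a\|).$$

Since $\pi_1\pi_2$ is bounded away from zero, $\rho_a\rho_b\le C\sqrt D$. So $Y\le CD$, and $\sum_nY=O(\sigma^2)$ by (17).

Within the group, $\Gamma^{(a)}_{kj}=F_a(q_k)\overline{F_a(q_j)}+O(\sum_{b\ne a}\rho_b^2)$. From (13) and (15),

$$r'=\Big(1-\eta\sum_{k,a}|F_a(q_k)|^2\Big)r+O(|r|^2+\mathcal E),$$

$$M_a'=\Big(1-\eta\sum_k|F_a(q_k)|^2\Big)M_a+O\Big(\rho_a\sum_{b\ne a}\rho_b^2+\sigma^{\nu-1}+\sigma|\Delta q|\Big).$$

By (8), both multipliers have modulus at most $1-c$. Together with (13) and (16), this gives

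$$|\Delta q|\le C(|r|+\mathcal E),\qquad|r'|\le(1-c)|r|+C\mathcal E,\qquad W'\le(1-c)W+C(Y+\sigma^\nu+\sigma^2|\Delta q|).$$

Summing over the steps,

$$\sum W\le C\sigma^2\Big(1+\sum|\Delta q|\Big),\qquad\sum|\Delta q|\le C\Big(|r_{\rm initial}|+\sum W+\sigma^2\Big).$$

Thus $\sum|\Delta q|=o(1)$ and $\sum\mathcal E=O(\sigma^2)$, which proves the remaining claims. ∎

### A3.4 Induction over the events

**Hypothesis $(\mathrm I_m)$.** There is a step $n_m$, with $n_m/N\to\theta_m$, at which the following hold.

1. The groups are those of the recruitment process after $m$ acceptances.
2. Their main components converge to resting states and have imbalance $O(\sigma)$.
3. Every $h_k^{(a)}$ is $O(\sigma)$.
4. For every free atom $k$ and every $i$, $\;x_{ki}/\sigma\to z(c_i(\theta_m);g_{ki})$.

Hypothesis $(\mathrm I_0)$ holds with $n_0=0$. Assume $(\mathrm I_m)$.

**Step 1: the plateau.** Fix $\theta^-\in(\theta_m,\theta_{m+1})$. For free $k$ we have $c_i(\theta^-)<\tau_{ki}$, so the profiles $z(c_i(\theta);g_{ki})$ are bounded up to $\theta^-$. Choose $B$ large compared with these profiles and with $\sigma^{-1}(\sum_iV_i(n_m))^{1/2}$.

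By Lemma 3, $r_i+r_i'=2v_i+o(1)$, where $v_i$ is the speed on this plateau. By (12), the rescaled coordinates $y=x_{ki}/\sigma$ of a free atom satisfy

$$y''-y=\tfrac2N\big(v_iF(y)+o(1)\big).$$

The discrete Gronwall inequality shows that $y$ converges uniformly to its profile.

It remains to control the off-sector mass. If no group has two atoms, then (16) gives $\Delta V_i\le-cV_i+O(\sigma^\nu)$.

Otherwise, suppose $\nu\ge5$. Each monomial in $\rho_{ia}\prod_{b\ne a}(\rho_{ib}+\rho_{lb})$ has one factor per mode, taken from at most two groups. Among five or more such factors there are two disjoint pairs, each taken from a single group. At least one further factor is $O(\sigma)$. Hence

$$\rho_{ia}\phi_{ia}\le C\sigma\sum_lY_l+C\sigma^{\nu+1}\le C\sigma\sum_lD_l+C\sigma^{\nu+1}.$$

The dissipation in (16) absorbs the first term, so $\Delta\sum_iV_i\le O(\sigma^{\nu+1})$.

In both cases $\sum_iV_i\le\sum_iV_i(n_m)+o(\sigma^2)$. This closes (B) up to slow time $\theta^-$. If $m=M$ the induction ends here.

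**Step 2: entrance.** Let $(k,i)$ be the next accepted pair, and put $z=x_{ki}$. Let $\theta^-\uparrow\theta_{m+1}$ sufficiently slowly as $\sigma\to0$. By Step 1 and the facts in Section 2, we reach a step of slow time $\theta_{m+1}-o(1)$ at which

$$|z|=\Lambda\sigma,\qquad\Lambda\to\infty,\qquad\Lambda\sigma\to0,\qquad\iota(z)=O(\sigma^2),\qquad\psi:=\arg\pi(z)\to0 .$$

The earlier groups still satisfy item 2. There are no ties, so all other rescaled coordinates of free atoms converge to their finite profiles at $\theta_{m+1}$. Add $k$ to $G_i$. Every $h$ is then $O(\sigma)$, and we choose $B$ accordingly.

Steps 3 and 4 will last $o(N)$ steps. By (12) and (16), during that time the free atoms move by $o(\sigma)$ and the first bound in (B) persists. Lemma 3 controls every group other than $G_i$.

**Step 3: growth.** Fix a small $\delta>0$ and run until $|z|\ge\delta$.

Suppose that the sector already has an atom. While that atom is near the cycle, $|r_i|\ge c$ and the factor (14) is a strict contraction. Its imbalance therefore stays $O(\sigma)$, and its parameter obeys $\zeta'=f(\zeta)+O(\delta^\nu+\sigma)$. By (P3) it stays within $O(\delta^\nu)+o(1)$ of the cycle. Thus, whether or not the sector was empty,

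$$r_i+r_i'=2v+O(\delta^\nu)+o(1),$$

where $v>0$ is the speed before the event.

We add the continuation bounds $|z|\ge\Lambda\sigma/2$, $\iota(z)\le\delta|z|^2$ and $|\psi|\le\frac12$. Writing $\pi=\pi(z)$, equation (12) gives

$$\frac{\pi'}\pi=\prod_a\Big(1+\frac{\eta r_i\bar\pi}{|z^{(a)}|^2}+O(\sigma|z|^{\nu-2})\Big). \tag{18}$$

Over two steps,

$$\log\frac{\pi''}\pi=2\eta\nu v\,|\pi|^{1-2/\nu}\big(e^{-\mathrm i\psi}+O(\delta)+o(1)\big).$$

The imaginary part keeps $|\psi|\le O(\delta)+o(1)$. The real part shows that every two steps lower $|\pi|^{2/\nu-1}$ by at least $c$ and raise $|\pi|^{2/\nu}$ by at least $c|\pi|$.

The stage therefore lasts $O((\Lambda\sigma)^{2-\nu})=o(N)$ steps. Also, the sum of $|z|^\nu$ over past steps is at most a constant times the current $|z|^2$. By (12) and (14), the imbalance grows by $O(\sigma|z|^\nu)$ per step. So $\iota(z)=O(\sigma^2+\sigma|z|^2)$, and the continuation closes.

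If the sector was empty, then $r_i\bar\pi=\lambda_i\bar\pi-|\pi|^2$. In this case (18) gives $\psi'=(1-t)\psi+O(\sigma t)$ with $t\asymp|z|^{\nu-2}$. Hence $\psi=o(1)$ throughout.

At the end of the stage, the group converges along a subsequence to a balanced state. This is either one atom with $\zeta\in(0,1)$ or, for small $\delta$, two atoms satisfying the hypotheses of Lemma 1.

**Step 4: settling.** This stage lasts $O(\sigma^{-1/2})$ steps, so (13) keeps the imbalance $O(\sigma)$. For any fixed number of steps, the group follows the orbit of (2) up to $o(1)$. By (P1), (P2) and Lemma 1, that orbit satisfies (B) with slack.

If the orbit converges to a resting orbit, we follow it for a slowly diverging number of steps and obtain $(\mathrm I_{m+1})$. This always happens for a non-sharp sector and for a pair.

By (P2) and (P3), the only other possibility is a single atom whose $f^2$-orbit converges to an unstable fixed point $\zeta^*\in\mathcal D$. After a slowly diverging number of steps, and along a subsequence, the whole parameter then converges to a point $P$. At $P$ the free atoms vanish and the sectors decouple. So $P$ is a linearly unstable fixed point of $\Phi^2$.

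All assigned atoms are within $O(\sigma)$ of balanced states, so their phases $\omega_{ka}$ change by $O(\sigma)$ per step. Together with Lemma 3, this shows that during the next $2J$ steps the even iterates can leave a neighborhood of $P$ only through the parameter $\zeta$ of the new atom. By no stalling, $\zeta$ leaves a small fixed disc around $\zeta^*$ within that time.

The exit time diverges. Hence a subsequential limit of the exit points has an infinite backward $f^2$-orbit in the closed disc. By (P3), this backward orbit converges to $\zeta^*$. So the Lyapunov function is strictly smaller at the limiting exit point than at $\zeta^*$.

We repeat the argument from that point. Since there are finitely many fixed points, we reach $\zeta_\pm$ after finitely many repetitions. This proves $(\mathrm I_{m+1})$.

### A3.5 Completion of the proofs

**Proof of Theorems 1(a) and 2.** For small $\sigma$, the steps corresponding to $K$ lie in the plateaus of Step 1. There $R_n=\sum_ir_iE_i+O(\sigma)$, and Lemma 3 identifies the $r_i$. Without sharp sectors there are no pairs and no stalling is never invoked, so we may take $\Xi_n=0$. This proves Theorem 1(a), and Theorem 2 for $\nu\ge5$.

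For $\nu\le4$, the induction runs through the formation of the first pair. Afterwards, the first inequality in (16) closes Step 1 for a positive slow time. This time can be chosen to depend only on $g$ and the fixed parameters, because $\limsup\sigma^{-2}\sum_iV_i$ is bounded in terms of the limiting profiles. ∎

**Proof of Theorem 1(b).** Let $(k,i)$ be the first accepted pair, which is the same in both processes. Steps 1–3 apply to it without noise. Choose a small $\delta$ such that the $f$-orbit of $x_\delta=\delta/(\sqrt\nu\,\lambda_i^{1/\nu})$ never hits $1$. This excludes only countably many values.

For fixed $n$, the quantity $\max_{j\le n}|x_{ki}(j)|$ is continuous in $\sigma$. For large $n$ it is below $\delta$ when $n/N=\theta_1/2$, and at least $\delta$ when $n/N=2\theta_1$. So it equals $\delta$ at some $\sigma_n$, and $\sigma_n\to0$.

Along this sequence, Step 3 ends with $\zeta\to x_\delta$. By (P2), $\zeta$ enters the interior of $\mathcal A$ after boundedly many further steps. The one-atom argument of Lemma 3 gives $\zeta'=f(\zeta)+O(\sigma)$, so every second iterate stays in $\mathcal A$. By (12) and (16), (B) persists for $cN$ steps. Hence $|r_i|$ is bounded away from zero on a slow-time interval following $\theta_1$, whereas (3) requires $r_i\to0$ there. ∎

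**Proof of Corollary 1.** (a) During Steps 3 and 4 only one $r_i$ changes by more than $o(1)$, and $|r_i|\le\frac43\lambda$. So, as $\sigma\to0$, the normalized loss is eventually within $2/p$ of the greedy staircase, uniformly on bounded slow-time intervals. That staircase converges in probability, locally uniformly in $s$, to $\ell$ (YGG, Proposition 1).

(b) Since $\gamma<\frac12$, a sector holding $j$ atoms contributes at least $\gamma(2-j)/p$. Sum over the sectors. ∎

## A4 The width barrier: proof of Theorem 3

At a zero of $L$, the Hessian is $\mathcal J^*\mathcal J$, where $\mathcal J$ is the differential of $\widehat T$.

**Step 1: unstable zeros are avoided.** Cover the zeros with $\eta\|\mathcal J\|^2>2$ by countably many balls from Lemma 2, applied to $\Psi=\Phi$. An orbit converging to such a zero eventually stays in one of these balls, and the points that stay in a given ball forever form a null set.

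The map $\Phi$ is polynomial with $D\Phi(0)=I$. It is therefore a local diffeomorphism almost everywhere, and preimages of null sets are null. So it suffices to bound $H$ at a zero with $\eta\|\mathcal J\|^2\le2$.

**Step 2: splitting into blocks.** We use Theorem 4 of Lovitz and Petrov (2023):

> Consider a multiset of at least two nonzero product tensors whose mode-$a$ factors span a space of dimension $n_a$. If the tensors span a space of dimension at most $\sum_a(n_a-1)$, then the multiset can be partitioned into two nonempty parts whose spans intersect trivially.

The tensors $\lambda_iE_i$, together with the negatives of the nonzero atoms, sum to zero. Partition them into minimal nonempty blocks with zero sum. No block admits a partition as in the theorem, since both parts would then sum to zero.

Consider a block with $s$ sectors and $h$ atoms. Its span has dimension at most $s+h-1$, and $n_a\ge s$ for every $a$. Hence $s+h-1\ge\nu(s-1)+1$. For $s\ge2$ this gives

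$$h\ge(\nu-1)(s-1)+1\ge\nu s/2 .$$

If the block has the single sector $i$, then $\sum_k\pi(x_{ki})=\lambda_i$, where the sum runs over its atoms. By the AM–GM inequality and convexity,

$$\frac2\eta\ge\|\mathcal J^*E_i\|^2\ge\sum_{k,a}|F_a(x_{ki})|^2\ge\nu\sum_k|\pi(x_{ki})|^{2-2/\nu}\ge\nu\lambda_i^{2-2/\nu}h^{2/\nu-1}.$$

Thus $h\ge(\mu_i/2)^{\nu/(\nu-2)}$. Summing over the blocks proves the lower bound.

**Step 3: strictly stable zeros attract open sets.** This is the standard argument of Absil et al. (2005). Near a zero with $\eta\|\mathcal J\|^2<2$, we have $L-L'\ge c\|\nabla L\|^2$. The Łojasiewicz inequality gives $\|\nabla L\|\ge cL^{1-\kappa}$ there, for some $\kappa\in(0,1)$. By concavity,

$$L^\kappa-(L')^\kappa\ge c\|\Delta U\| .$$

Orbits starting close enough therefore have small total length and converge to zeros of $L$. It remains to construct zeros with $\eta\|\mathcal J\|^2<2$.

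**Step 4: constructions.** By scaling, take all amplitudes equal to $1$, so that $\eta_*=2/\nu$. The restriction of $\mathcal J$ to mode $a$ has squared norm $\|\Gamma^{(a)}\|$, so $\|\mathcal J\|^2\le\sum_a\|\Gamma^{(a)}\|$. We use atoms with the same coordinates in every mode. Then all $\Gamma^{(a)}$ equal one matrix $\Gamma$, and it suffices that $(\eta/\eta_*)\|\Gamma\|<1$.

Give each sector $d$ equal atoms with coordinate $d^{-1/\nu}$. Then $\|\Gamma\|=d^{2/\nu-1}$, which settles the first range.

For $\nu=3$, arrange the sectors in pairs. In the coordinates of one pair, take three atoms with factors

$$A(1,-t),\qquad A(-t,1),\qquad A(b,b),\qquad\text{where } b^3=t(1-t),\quad A^{-3}=(1-t)(1+t)^2 .$$

The diagonal entries of their sum are $A^3(1-t^3+b^3)=1$. The other entries are $A^3(-t+t^2+b^3)=0$. So the decomposition is exact. The corresponding block of $\Gamma$ is

$$A^4\begin{pmatrix}(1+t^2)^2&4t^2&b^2(1-t)^2\\4t^2&(1+t^2)^2&b^2(1-t)^2\\b^2(1-t)^2&b^2(1-t)^2&4b^4\end{pmatrix}.$$

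At $t=0.03$ we have $A^4<0.963$, $b^2(1-t)^2<0.09$ and $4b^4<0.036$. This positive symmetric matrix then maps the vector $(1,1,0.2)$ to less than $0.99$ times itself in every coordinate, so its norm is below $0.99$.

If $p$ is odd, give the remaining sector two equal atoms, whose block has norm $2^{-1/3}$. In total we use $\lceil3p/2\rceil$ atoms, and $1.01\,\|\Gamma\|<1$. ∎
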